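\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\val}{val}

\title{Kernel k-means below the $\log k$ barrier\\ in high-dimensional clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study kernel k-means on a balanced mixture of $k$ Gaussians in $\R^p$, with $\alpha p$ samples and signal-to-noise ratio $\rho$. Vankadara and Ghoshdastidar proved that it beats random guessing if $\rho>2\sqrt{k\log k/\alpha}+2\log k$, and later guarantees for k-means also require $\rho\gtrsim\log k$. We give an explicit condition that is strictly weaker for every $k$ and $\alpha$, and that covers a general class of dot-product kernels. For each $k$ it has the optimal order $1/\sqrt\alpha$. For $\alpha=k^a$ with $1<a<3$, it replaces $2\log k$ by $(\sqrt2-\sqrt{a-1})^2\log k$. A sharp transition occurs at this value. Above it, the overlap with the true partition has the same exponent as that of an oracle that knows the means. Below it, the overlap is polynomially smaller. Unless $a=3/2$, another estimator reaches the oracle exponent at a smaller $\rho$. Finally, we show that the semi-definite relaxation of kernel k-means becomes correlated with the true partition exactly at the spectral threshold.
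\end{abstract}

\section{Introduction}

Kernel k-means replaces the inner products in the k-means objective by kernel evaluations. A basic statistical question is how much signal this widely used objective needs. The standard test case is a mixture of $k$ Gaussians in $\R^p$ with $\alpha p$ samples and signal-to-noise ratio $\rho$. The weakest meaningful goal is \emph{partial recovery}, that is, doing better than random guessing.

For this model, Banks et al.\ \cite{banks} proved that k-means achieves partial recovery if
\begin{equation}\label{eq:old}
\rho>2\sqrt{k\log k/\alpha}+2\log k ,
\end{equation}
and gave a lower bound of order $\sqrt{k\log k/\alpha}$ for all methods. High-dimensional kernel matrices were analysed in \cite{elk,cbg}. Vankadara and Ghoshdastidar \cite{vg} showed that \eqref{eq:old} also suffices for kernel k-means with the exponential kernel. They further showed that its semi-definite relaxation (SDP) succeeds if $\rho\gtrsim k(1\vee\alpha^{-1/2})$.

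Even, Giraud and Verzelen \cite{egv} later proved exponential error bounds for k-means with general means, under \eqref{eq:old} up to a constant. They also showed that this order is necessary for a small error. The bounds for the SDP in \cite{gv}, and the sharp exponents of Chen and Yang \cite{cy}, require at least $\rho\gtrsim k(1\vee\alpha^{-1/2})$. Bayes-optimal estimation is described in \cite{les,mio}, but those results do not concern the k-means objective.

The term $2\log k$ in \eqref{eq:old} does not decrease with the sample size, so the gap to the lower bound is unbounded as $\alpha$ grows. The proofs in \cite{banks,vg,egv} cannot remove it. They compare the optimum with the true partition, and when $\rho\ll\log k$ the true partition scores worse than partitions that are independent of it. We know of no guarantee for the k-means objective in that range. Our \textbf{main contributions} are as follows.

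\noindent\textbf{(1)} We give a condition for partial recovery by kernel k-means that is \textbf{strictly weaker than \eqref{eq:old} for all $k$ and $\alpha$}. For each $k$, it is within a constant factor of the information-theoretic limit, uniformly in $\alpha$.

\noindent\textbf{(2)} For $\alpha=k^a$ with $1<a<3$, we show that this condition gives the \textbf{sharp constant} at which kernel k-means reaches the oracle exponent of the overlap. For $a\ne3/2$, another estimator reaches it earlier.

\noindent\textbf{(3)} We show that the threshold of the kernel SDP is \textbf{exactly the spectral threshold}, for all $k$ and $\alpha$.

The table compares the sufficient values of $\rho$. Here $A\sim\sqrt{2\log k}$ is an explicit constant.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\toprule
 & \textbf{Known} \cite{vg} & \textbf{This paper}\\
\midrule
Kernel k-means, $k=2$ & $2\sqrt{2\log2/\alpha}+2\log2$ & at most $\sqrt{2\pi/\alpha}$\\
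Kernel k-means, any $k$ & $2\sqrt{k\log k/\alpha}+2\log k$ & smaller, and at most $\frac{2(k-1)^{3/2}}{A\sqrt\alpha}$\\
Kernel k-means, $\alpha=k^a$ & $(2+o(1))\log k$ & $((\sqrt2-\sqrt{a-1})^2+o(1))\log k$\\
Kernel SDP & $O(k\vee k/\sqrt\alpha)$ & $(k-1)/\sqrt\alpha$\\
\bottomrule
\end{tabular}
\end{center}

\section{Background and Setting}

\textbf{Notation:} We write $d=k-1$ and $L=\sqrt{2\log k}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The standard normal density, distribution function and upper tail are $\varphi$, $\Phi$ and $\bar\Phi$.

The expressions $o_P(1)$ and ``with high probability'' (w.h.p.) refer to $p\to\infty$ with $k,\alpha,\rho$ fixed. A statement for large $k$ means that, for each sufficiently large $k$, it holds w.h.p.\ as $p\to\infty$. Factors $k^{o(1)}$ are deterministic and refer to $k\to\infty$.

\textbf{Setting:} We use the model of \cite{banks,vg}. Draw $k\ge2$ independent vectors from $\mathcal N(0,\frac kdI_p)$ and subtract their average, to obtain $\mu_1,\dots,\mu_k$. Put $\theta_s=\sqrt{\rho/p}\,\mu_s$. Let $m$ be a multiple of $k$ with $m/p\to\alpha$. A \emph{partition} always means a balanced map $\sigma:[m]\to[k]$. The true partition $\sigma_*$ is uniformly random, which amounts to listing the points in random order. We observe
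\[
x_i=\theta_{\sigma_*(i)}+w_i,\qquad w_i\sim\mathcal N(0,I_p)\ \text{independent},\quad i\in[m].
\]
An \emph{estimator} is a partition computed from the data, possibly with independent randomness. The overlap matrix and the overlap of $\sigma$ are
\[
\beta_{st}=\frac km\,|\sigma^{-1}(s)\cap\sigma_*^{-1}(t)|,\qquad
\ov(\sigma)=\sqrt{(\|\beta\|_F^2-1)/d}\in[0,1].
\]
As in \cite{banks,vg}, partial recovery means that $\ov(\sigma)\ge\epsilon$ w.h.p., for some $\epsilon>0$ independent of $p$. By Birkhoff's theorem, the fraction of correct labels under the best relabelling is at least $\|\beta\|_F^2/k=(1+d\ov(\sigma)^2)/k$.

\textbf{Kernel k-means:} Given a kernel matrix $K$, let $\hat\sigma$ be any estimator that maximises
\[
\mathcal F(\sigma)=\sum_{s=1}^k\ \sum_{i,j\in\sigma^{-1}(s)}K_{ij}.
\]
We write the relaxation of \cite{pw,vg} in a centred variable $Z$, the usual variable being $(\one\one^\top+dZ)/k$:
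\begin{equation}\label{eq:sdp}
\max\ \ip KZ\quad\text{subject to}\quad Z\succeq0,\quad Z\one=0,\quad Z_{ii}=1,\quad Z_{ij}\ge-1/d .
\end{equation}
Let $\hat Z$ be a solution. Let $P_\sigma$ be the orthogonal projection with entries $(k\one\{\sigma(i)=\sigma(j)\}-1)/m$. We set $\ov(Z)^2=\ip Z{P_{\sigma_*}}/m$. For the feasible point $Z=\frac mdP_\sigma$, this equals $\ov(\sigma)^2$.

\textbf{Choice of kernel function:} We take $K_{ij}=f(\ip{x_i}{x_j}/p)$, where $f$ is $C^3$ near $0$, is continuous at $1$, and has $f'(0)>0$. The kernel of \cite{vg} is $f=\exp$.

\section{Our Results}

We ask how small $\rho$ can be for each procedure, and whether any other method does better.

\subsection{Optimality of kernel k-means}

Let $e_1,\dots,e_k\in\R^d$ be unit vectors with $\ip{e_s}{e_t}=-1/d$ for $s\ne t$. For $g\sim\mathcal N(0,I_d)$, define
\[
M(\rho)=\E\max_s\ip{e_s}{\sqrt\rho\,e_1+g},\qquad A=M(0)\le L .
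\]
For example, if $k=2$ then $M(\rho)=\E|\sqrt\rho+g|$ and $A=\sqrt{2/\pi}$. Let $x_*>0$ solve $x_*-\log(1+x_*)=2\alpha\log k/d$, and put
\[
N=\min\Big\{A^2+2A\sqrt{d/\alpha},\ \ dx_*/\alpha\Big\}.
\]
Since $dx_*/\alpha>2\log k$, we have $N>A^2$. The function $M$ is continuous, strictly increasing and unbounded (Lemma~\ref{lem:M}). So there is a unique $\rho^\star>0$ with $M(\rho^\star)^2=N$.

\begin{theorem}[\textbf{Partial recovery by kernel k-means}]\label{thm:main}
For all $k\ge2$ and $\alpha,\rho>0$,
\begin{equation}\label{eq:main}
\ov(\hat\sigma)\ \ge\ \frac{\sqrt{M(\rho)^2+d/\alpha}-\sqrt{N+d/\alpha}}{\sqrt\rho}-o_P(1).
\end{equation}
In particular, kernel k-means achieves partial recovery whenever $\rho>\rho^\star$. Moreover:
\begin{enumerate}
\item[(i)] $\rho^\star<2\sqrt{(k-1)\log k/\alpha}+2\log k$.
\item[(ii)] $\rho^\star\le 2(k-1)^{3/2}/(A\sqrt\alpha)$.
\item[(iii)] If $\alpha=k^a$ with $a\in(1,3)$ fixed, then $\rho^\star\le\big((\sqrt2-\sqrt{a-1})^2+o(1)\big)\log k$ as $k\to\infty$.
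\end{enumerate}
\end{theorem}

Part (i) shows that Theorem~\ref{thm:main} strictly strengthens Theorem~1 of \cite{vg}. The lower bound of \cite{banks} is $1/\sqrt\alpha$ for $k=2$ and $\sqrt{2(k-1)\log(k-1)/\alpha}$ for $k\ge3$. Hence the dependence on $\alpha$ in (ii) is optimal for every $k$. The next theorem shows that the constant in (iii) marks a transition of the estimator itself.

\begin{theorem}[\textbf{Sharp transition}]\label{thm:sharp}
Fix $a\in(1,3)$ and $r\in(0,1)$. Let $\alpha=k^a$ and $\rho=2r\log k$, and put
\[
r_a=\big(1-\sqrt{(a-1)/2}\,\big)^2,\qquad \varepsilon_k=k^{-(1-\sqrt r)^2}.
\]
The following hold for large $k$.
\begin{enumerate}
\item[(a)] Every estimator, even one that is given the means, has overlap at most $k^{o(1)}\varepsilon_k$.
\item[(b)] If $r>r_a$, then $\ov(\hat\sigma)\ge k^{-o(1)}\varepsilon_k$.
\item[(c)] If $r<r_a$, then $\ov(\hat\sigma)\le k^{-c}\varepsilon_k$ for some $c=c(a,r)>0$.
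\item[(d)] If $a\ne3/2$ and $r<r_a$ is close enough to $r_a$, then some estimator that is not given the means has overlap at least $k^{-o(1)}\varepsilon_k$.
\end{enumerate}
\end{theorem}

\textbf{Overview of the analysis:} A partition uncorrelated with $\sigma_*$ scores no better than the optimum on pure noise. We compare that optimum with the score of the \emph{nearest-mean partition}, which assigns each point to the closest true mean. When $\alpha=k^a$, the signal raises the normalised score of this partition by about $\varepsilon_k$. Fitting the noise raises the score by at most $\sqrt{k/\alpha}$. The two gains balance at $r=r_a$.

For (c), we show that a large overlap forces many clusters to line up with fixed directions. We then modify the noise, without changing its law, so that any such partition gains almost $\sqrt{k/\alpha}$. It therefore cannot have been optimal.

\subsection{Optimality of kernel SDP}

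We round $\hat Z$ as follows. Write its spectral decomposition as $\hat Z=\sum_jv_jv_j^\top$, with orthogonal nonzero $v_j$. Each $v_j$ lies in $[-1,1]^m$ and is orthogonal to $\one$. Let $\hat\ell$ be the $k$-th largest eigenvalue of $K$ compressed to $\one^\perp$. Let $v$ be the vector $v_j$ that maximises $v_j^\top Kv_j-\hat\ell\|v_j\|^2$. Independently for each $i$, choose labels $1$ and $2$ with probabilities $(1+v(i))/k$ and $(1-v(i))/k$, and each other label with probability $1/k$. Finally, change as few labels as possible to restore balance.

\begin{theorem}[\textbf{Exact threshold of kernel SDP}]\label{thm:sdp}
Let $k\ge2$ and $\alpha>0$. If $\rho>(k-1)/\sqrt\alpha$, then $\ov(\hat Z)$ is bounded away from zero w.h.p., and the rounded partition achieves partial recovery. If $\rho<(k-1)/\sqrt\alpha$, then $\ov(\hat Z)=o_P(1)$.
\end{theorem}

\textbf{Overview of the analysis:} We build a feasible point from a truncated outlier eigenvector and the eigenvectors at the edge of the noise spectrum. Montanari and Sen \cite{ms} introduced this type of witness for two communities. Here it must also satisfy the entrywise and balance constraints.

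\textbf{Remark 1:} Theorem~\ref{thm:main} also holds for the Gaussian kernel $\exp(-b\|x-y\|^2/(2p))$ with $0<b\le2$. This kernel was proposed for study in \cite{vg}. See the end of Section~\ref{sec:p1}.

\textbf{Remark 2:} Our rounding differs from the k-medians rounding of \cite{vg}. We make no claim about the latter.

\section{Proofs}

All lemmas are proved in Appendix~\ref{app:proofs}.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:p1}

\textbf{Overview of the technical steps:} We linearise the kernel, bound the optimum on pure noise from above, and bound the optimum on the data from below.

\textbf{Notation:} The Gram matrix of $(\theta_s)$ converges to that of $(\sqrt\rho\,e_s)$. So there is $O\in\R^{p\times d}$, depending only on the means, whose columns are an orthonormal basis of their span and which satisfies $\theta_s=\sqrt\rho\,Oe_s+o_P(1)$.

Let $Y_\sigma\in\R^{m\times d}$ have rows $\sqrt{d/m}\,e_{\sigma(i)}$. Then $Y_\sigma^\top Y_\sigma=I$ and $Y_\sigma Y_\sigma^\top=P_\sigma$. Let $W$ have rows $w_i$, and put
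\[
S=\sqrt{\rho m/d}\;Y_{\sigma_*}O^\top,\qquad X=S+W .
\]
The matrix $X$ differs from the data matrix by $o_P(\sqrt m)$ in Frobenius norm. For any matrix $B$ with $m$ rows, define
\[
H_B(\sigma)=\|B^\top Y_\sigma\|_F/\sqrt m .
\]
Thus $H_B(\sigma)^2$ is the average squared norm of the $k$ centred cluster means of the rows of $B$. Since $\tr(P_\sigma P_{\sigma_*})=\|\beta\|_F^2-1$, we have $H_S(\sigma)=\sqrt\rho\ov(\sigma)$. Therefore
\begin{equation}\label{eq:tri}
|H_X(\sigma)-H_W(\sigma)|\le\sqrt\rho\,\ov(\sigma)\qquad\text{for every }\sigma .
\end{equation}

\textbf{Outline of the proof:} The first lemma is a version of El Karoui's approximation \cite{elk}.

\begin{lemma}[\textbf{Linearisation}]\label{lem:lin}
With $c_p=f(0)+f''(0)/(2p)$ and $c_f=f(1)-f(0)-f'(0)$,
\[
\big\|K-c_p\one\one^\top-c_fI-f'(0)XX^\top/p\big\|=o_P(1).
\]
\end{lemma}

We have $\frac km\mathcal F(\sigma)=\ip K{P_\sigma}+\one^\top K\one/m$. Also $P_\sigma\one=0$ and $\tr P_\sigma=d$. So Lemma~\ref{lem:lin} gives
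\begin{equation}\label{eq:near}
H_X(\hat\sigma)\ge\max_\sigma H_X(\sigma)-o_P(1).
\end{equation}

For a centred Gaussian vector $\xi\in\R^k$ with covariance $Q$, put
\[
\mathcal C(Q)=\inf_{b\in\R^k:\ \sum_sb_s=0}\ \E\max_s(\xi_s-b_s).
\]

\begin{lemma}[\textbf{Population bound}]\label{lem:pop}
$\mathcal C(Q)^2\le A^2\tr(Q)/k$.
\end{lemma}

\begin{lemma}[\textbf{Upper bound on pure noise}]\label{lem:null}
$\max_\sigma H_W(\sigma)^2\le N+d/\alpha+o_P(1)$.
\end{lemma}

We use these two lemmas as tools and claim no priority for them. Lemma~\ref{lem:pop} is an equal-measure relative of the propeller problem \cite{kn}, and we deduce it from the multi-bubble theorem \cite{mn}. Its equal-variance case follows from \cite{mul}, and a spherical analogue is Theorem~3.8 of \cite{crit}. Lemma~\ref{lem:null} rests on a comparison of Chevet--Gordon type \cite{gor}, as in the one-dimensional projection bound of Montanari and Zhou \cite{mz1}. For $d>1$ the comparison needs symmetric overlap matrices, a phenomenon known from vector spin glasses \cite{potts}.

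\begin{lemma}[\textbf{Lower bound on the data}]\label{lem:plant}
$\max_\sigma H_X(\sigma)^2\ge M(\rho)^2+d/\alpha-o_P(1)$.
\end{lemma}

\begin{lemma}[\textbf{Growth of $M$}]\label{lem:M}
The function $M$ is continuous and strictly increasing. It satisfies $M(\rho)^2\ge\rho$ and $M(\rho)^2\ge A^2(1+\rho/d)$. For fixed $r\in(0,1)$, we have $M(2r\log k)-A\ge k^{-(1-\sqrt r)^2-o(1)}$.
\end{lemma}

By \eqref{eq:tri} and \eqref{eq:near}, $\sqrt\rho\ov(\hat\sigma)\ge\max H_X-\max H_W-o_P(1)$. Lemmas~\ref{lem:null} and~\ref{lem:plant} now give \eqref{eq:main}.

For (i), put $u=\alpha\log k/d$. Since $e^{2\sqrt u}>1+2\sqrt u+2u$, we have $x_*<2\sqrt u+2u$. Also $\rho^\star\le N\le dx_*/\alpha$. Part (ii) follows from $A^2(1+\rho^\star/d)\le A^2+2A\sqrt{d/\alpha}$. For (iii), let $r\in(r_a,1)$, so that $(1-\sqrt r)^2<(a-1)/2$. For large $k$, Lemma~\ref{lem:M} gives $M(2r\log k)>A+\sqrt{d/\alpha}\ge\sqrt N$. Finally, $2r_a=(\sqrt2-\sqrt{a-1})^2$. \qed

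\textbf{The Gaussian kernel:} Its matrix is $e^{-b}DK'D$. Here $K'$ corresponds to $f(s)=e^{bs}$, and $D$ is diagonal with entries $\exp(-\frac b2(\|x_i\|^2/p-1))$. Put $\chi_i=(\|w_i\|^2-p)/\sqrt{2p}$. Then $\|D-I\|=o_P(1)$ and $\|D\one-\one+b\chi/\sqrt{2p}\|=o_P(1)$. By Lemma~\ref{lem:lin}, \eqref{eq:tri} and \eqref{eq:near} hold once the column $\sqrt{b/2}\,\chi$ is appended to both $X$ and $W$.

The extra column can only increase $H_X$. Resampling the row norms of $W$ makes it independent of $\chi$ and changes it by $o_P(\sqrt m)$ in operator norm. By quantile coupling, $\chi$ is within $o_P(\sqrt m)$ of a standard Gaussian vector. As $b\le2$, Lemma~\ref{lem:null} with $p+1$ columns bounds the noise optimum. So \eqref{eq:main} follows as before.

\subsection{Proof of Theorem \ref{thm:sharp}}

\textbf{Overview of the technical steps:} We bound the overlap in terms of how strongly the clusters concentrate on points with extreme noise in the directions of the means. We then show that partitions nearly optimal for the noise have no such concentration.

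\textbf{Notation:} Put $\lambda=\sqrt{\rho k/d}$. Choose a unit vector $o_0$ orthogonal to the means and depending only on them. The vectors $o_t=\sqrt{d/k}\,Oe_t+o_0/\sqrt k$, $t\in[k]$, are orthonormal. Let $g_{it}=\ip{w_i}{o_t}$. For $\eta>0$, let $q_{st}$ be the fraction of $i\in\sigma^{-1}(s)$ with $g_{it}>(1-\eta)L$. Define
\[
q_\eta(\sigma)^2=\frac1k\sum_{s,t}q_{st}^2,\qquad
D(\sigma)=\max_{\sigma'}H_W(\sigma')^2-H_W(\sigma)^2 .
\]

\textbf{Outline of the proof:}

\begin{lemma}[\textbf{Upper bounds on the overlap}]\label{lem:ov}
Let $\sigma$ be an estimator that may use the means, and fix $\eta\in(0,1-\sqrt r)$. For large $k$, we have $\ov(\sigma)\le k^{o(1)}\varepsilon_k$ and
\[
\ov(\sigma)\le k^{o(1)}\varepsilon_k\Big(k^{-2\eta\sqrt r}+k^{-2\eta(1-\sqrt r)}+k^{2\eta}\big(q_\eta(\sigma)+k^{-1/2}+\varepsilon_k\big)\Big).
\]
\end{lemma}

\begin{lemma}[\textbf{Cost of alignment}]\label{lem:cost}
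Fix $\kappa\in(0,1]$ and $0<\eta\le\kappa/16$. Let $k$ be large, let $\alpha\ge k$, and let $\sigma$ be any random partition. Then w.h.p.
\[
D(\sigma)\le k^{-\kappa}\sqrt{k/\alpha}\quad\Longrightarrow\quad q_\eta(\sigma)\le k^{-\kappa/6}.
\]
\end{lemma}

\emph{Parts (a) and (b).} Part (a) is contained in Lemma~\ref{lem:ov}. By \eqref{eq:main}, $\sqrt\rho\ov(\hat\sigma)\ge M(\rho)-A-\sqrt{d/\alpha}-o_P(1)$. So (b) follows from Lemma~\ref{lem:M}.

\emph{Part (c).} Let $\sigma_W$ be a maximiser of $H_W$ chosen from $W$ alone. It is independent of $\sigma_*$, so $\ov(\sigma_W)=o_P(1)$. By \eqref{eq:near}, and \eqref{eq:tri} applied to $\sigma_W$ and to $\hat\sigma$,
\[
H_W(\hat\sigma)\ge\max H_W-\sqrt\rho\ov(\hat\sigma)-o_P(1).
\]
Lemma~\ref{lem:null} gives $\max H_W\le2L$, so (a) yields $D(\hat\sigma)\le k^{o(1)}\varepsilon_k$. Since $r<r_a$, this is at most $k^{-\kappa}\sqrt{k/\alpha}$ for some fixed $\kappa\in(0,1]$. Lemmas~\ref{lem:cost} and~\ref{lem:ov}, with $\eta$ small enough, give (c).

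\emph{Part (d).} The function $b\mapsto2+2(b-\sqrt{r_a})^2-b^2$ equals $a$ at $b=1$. Its derivative there is $2-4\sqrt{r_a}$, which is nonzero since $a\ne3/2$. So there is $b$ near $1$ such that, for all $r$ near $r_a$, we have $b>\sqrt r$ and
\begin{equation}\label{eq:b}
b^2<1+(b-\sqrt r)^2<(a+b^2)/2 .
\end{equation}

For a unit vector $o$, the excess mass of the half-space $\{x:\ip ox>bL\}$ is
\[
\mathcal E(o)=\frac1k\sum_t\bar\Phi(bL-\ip o{\theta_t})-\bar\Phi(bL).
\]
Write $\bar\theta_t=\theta_t/\|\theta_t\|$ and $c(o)=\max_t\ip o{\bar\theta_t}\ge0$. In the Taylor expansion about $bL$, the linear terms cancel because $\sum_t\theta_t=0$. The second-order remainders are nonnegative, and $\sum_t\ip o{\theta_t}^2\le\lambda^2+o_P(1)$. Hence, uniformly in $o$,
\[
0\le\mathcal E(o)\le k^{-1-(b-c(o)\sqrt r)^2+o(1)},\qquad
\mathcal E(\bar\theta_t)=k^{-1-(b-\sqrt r)^2+o(1)} .
\]

Estimate $\mathcal E$ from the first half of the sample. Our model is the model with independent uniform labels, conditioned on an event of probability at least $(m+1)^{-k}$. So Proposition~\ref{prop:vc} applies. By \eqref{eq:b}, the uniform error is at most $k^{-(a+b^2)/2+o(1)}$, which is polynomially smaller than $\mathcal E(\bar\theta_t)$.

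Keep the directions whose estimate exceeds half of $\lim_p\mathcal E(\bar\theta_1)$. Every $\bar\theta_t$ is kept, and every kept direction has $c(o)\to1$ as $k\to\infty$. So a maximal $1$-separated set of kept directions consists of $k$ vectors $\hat o_t$. After relabelling, $\max_t\|\hat o_t-\bar\theta_t\|\to0$.

Fix a small $\eta>0$. In the second half of the sample, give label $t$ to $x_i$ if $t$ is the only index with $\ip{\hat o_t}{x_i}>(1+\eta)L$. This inequality holds with probability $k^{-(1+\eta-\sqrt r)^2+o(1)}$ in class $t$, and $k^{-(1+\eta)^2+o(1)}$ in any other class. The $\hat o_t$ are pairwise almost orthogonal, so the exponents add when two such inequalities hold together. Thus each label goes to a fraction $o(1/k)$ of the points, and a fraction $k^{-(1+\eta-\sqrt r)^2+o(1)}$ of each class is labelled correctly. Complete the labelling to a partition in any way. Since $\ov\ge(\tr\beta-1)/d$, letting $\eta\to0$ slowly proves (d). \qed

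\subsection{Proof of Theorem \ref{thm:sdp}}

\textbf{Overview of the technical steps:} The normalised SDP value always reaches the edge of the noise spectrum. We show that it exceeds the edge exactly when there is an outlier, and read off the overlap from the excess.

\textbf{Notation:} Put $\Pi=I-\one\one^\top/m$ and $\ell_+=(1+\alpha^{-1/2})^2$. Define
\[
G=\tfrac1m\Pi XX^\top\Pi,\quad G_0=\tfrac1m\Pi W(I-OO^\top)W^\top\Pi,\quad
\val(Z)=\tfrac1m\ip GZ,\quad s(v)=\tfrac1mv^\top(G-\ell_+I)v .
\]
The matrix $G-G_0$ is positive semi-definite, has rank $d$, and has trace $d+\rho+o_P(1)$. By Proposition~\ref{prop:bbp} and the Marchenko--Pastur law, the top $\lceil\sqrt m\,\rceil$ eigenvalues of $G_0$ are $\ell_++o_P(1)$. By Lemma~\ref{lem:lin}, $\hat Z$ maximises $\val$ up to $o_P(1)$.

\textbf{Outline of the proof:}

\begin{lemma}[\textbf{A feasible point}]\label{lem:wit}
Fix $0\le\epsilon\le1/(2d)$. For any random $v\in[-1,1]^m$ orthogonal to $\one$,
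\[
\val(\hat Z)\ge\ell_++\epsilon\,s(v)-\ell_+\epsilon^2-o_P(1).
\]
\end{lemma}

\emph{Below the threshold.} The function $J(t)=\|\hat Z^{1/2}(W+tS)\|_F^2/m^2$ is quadratic, with leading coefficient $(\rho/d)\ov(\hat Z)^2$. Lemma~\ref{lem:wit} with $\epsilon=0$ gives $J(1)\ge\ell_+-o_P(1)$. For a small fixed $\eta>0$, Proposition~\ref{prop:bbp} and $\tr\hat Z=m$ give $J(1\pm\eta)\le\ell_++o_P(1)$. Taking the second difference shows that $\ov(\hat Z)=o_P(1)$.

\emph{Above the threshold.} Let $u$ be a top eigenvector of $G$, with a random sign and $\|u\|^2=m$. Proposition~\ref{prop:bbp}, applied on $\one^\perp$, shows that $s(u)$ is bounded away from zero.

Given $\sigma_*$, the law of $G$ is invariant under rotations that fix the class indicators. So $u$ is the sum of a class-constant vector with entries at most $\sqrt k$ in absolute value, and a vector whose direction is uniform in the orthogonal complement. Hence $\sum_iu_i^4\le Cm$ w.h.p. Truncate the entries of $u$ at a large constant $T$, apply $\Pi$, and divide by $2T$. This gives a vector allowed in Lemma~\ref{lem:wit} on which $s$ is still bounded away from zero. Taking $\epsilon$ small, we obtain $\val(\hat Z)\ge\ell_++c$ w.h.p., for some $c>0$. On the other hand,
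\[
\sqrt{\val(\hat Z)}\le\sqrt{\ell_+}+\sqrt{\rho/d}\,\ov(\hat Z)+o_P(1).
\]
So $\ov(\hat Z)$ is bounded away from zero.

\emph{Rounding.} By interlacing, the $k$-th eigenvalue of $G$ tends to $\ell_+$. By Lemma~\ref{lem:lin}, the selected vector therefore satisfies $s(v)\ge\max_js(v_j)-o_P(1)$.

Put $\omega_j=\|v_j\|^2/m$, $b_j=v_j^\top(G-G_0)v_j/\|v_j\|^2$ and $C=d+\rho+1$. W.h.p.,
\[
\sum_j\omega_j=1,\qquad\sum_jb_j\le C,\qquad\sum_js(v_j)\ge c,\qquad s(v_j)\le\omega_j(b_j+o_P(1)).
\]
The indices with $\omega_j\le c/(2C)$ contribute at most $c/2+o_P(1)$ to the third sum. There are at most $2C/c$ other indices. So $s(v)\ge c^2/(4C)-o_P(1)$. Since
\[
\sqrt{v^\top Gv}\le\sqrt{\ell_+}\,\|v\|+\sqrt{\rho/d}\,\|P_{\sigma_*}v\|+o_P(\sqrt m),
\]
the ratio $\|P_{\sigma_*}v\|^2/m$ is bounded away from zero. By the law of large numbers, balancing changes $o_P(m)$ labels, and the rounded partition has $\sum_t(\beta_{1t}-1/k)^2=\|P_{\sigma_*}v\|^2/(km)+o_P(1)$. This is partial recovery. \qed

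\section{Discussion}

A separation of order $\log k$ is needed to label most points correctly, but kernel k-means does not need it to beat random guessing. When $\alpha$ is large, its behaviour is decided by a competition between fitting the signal and fitting the noise. For $\alpha=k^a$ with $1<a<3$ we located the resulting transition. Except possibly at $a=3/2$, it comes later than is information-theoretically necessary. The SDP, in contrast, loses nothing against the spectral threshold.

The results have limits. For fixed $\alpha$ and $k\to\infty$, Theorem~\ref{thm:main} improves \eqref{eq:old} only in lower-order terms. Theorem~\ref{thm:sharp}(c) shows a polynomial drop in the overlap, but not that the overlap vanishes as $p\to\infty$. The exact partial recovery threshold of kernel k-means therefore remains open, as does the optimal dependence on $k$ when $\alpha\ge k^3$.

\appendix

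\section{Useful results}

\begin{proposition}[\textbf{Gaussian multi-bubble theorem} \cite{mn}]\label{prop:mb}
Among decompositions of $\R^k$ into $k$ cells of standard Gaussian measure $1/k$, the cells $\{x:x_s=\max_tx_t\}$ minimise the total Gaussian area of the interfaces.
\end{proposition}

\begin{proposition}[\textbf{Talagrand's positivity principle}, Theorem 1 of \cite{pos}]\label{prop:pos}
For every $\epsilon>0$ there is $v<\infty$ with the following property. On the unit sphere of any $\R^n$ there is a random function $\zeta$, a mixture of centred Gaussian processes with variance at most $v^2$, such that
\[
\E\,\nu_\zeta^{\otimes2}\{\ip z{z'}\le-\epsilon\}\le\epsilon
\]
for every probability measure $\nu$ on the sphere. Here $\nu_\zeta$ is the probability measure proportional to $e^{\zeta}\,d\nu$.
\end{proposition}

\begin{proposition}[\textbf{Spectral transition} \cite{bgn}]\label{prop:bbp}
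Let $W$ be an $m\times p$ standard Gaussian matrix with $m/p\to\alpha$. Let $S$ be independent of $W$ and of fixed rank, with all nonzero singular values equal to $(t+o(1))\sqrt m$. If $S=0$ or $t^2\le\alpha^{-1/2}$, then $\|W+S\|^2/m\to(1+\alpha^{-1/2})^2$ in probability. Otherwise it converges to a strictly larger constant.
\end{proposition}

\begin{proposition}[\textbf{Relative deviations}, from Theorem 5.1 of \cite{bbl}]\label{prop:vc}
Let $P_n$ be the empirical law of $n\ge3p$ independent samples from a law $P$ on $\R^p$, and put $u=(p/n)\log(n/p)$. With probability at least $1-e^{-p}$, every half-space $H$ satisfies $|P_n(H)-P(H)|\le C(\sqrt{P(H)u}+u)$, where $C$ is universal.
\end{proposition}

\section{Proofs of lemmas}\label{app:proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:lin}}]
Put $s_{ij}=\ip{x_i}{x_j}/p$ and $t_{ij}=\ip{w_i}{w_j}/(\|w_i\|\|w_j\|)$. Gaussian tail bounds give, uniformly in $i\ne j$,
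\[
s_{ii}=1+o_P(1),\qquad t_{ij}=O_P(\sqrt{\log p/p}),\qquad s_{ij}=t_{ij}+O_P(\log p/p).
\]
So $K_{ij}=f(0)+f'(0)s_{ij}+\frac12f''(0)t_{ij}^2+O_P((\log p/p)^{3/2})$ for $i\ne j$. The matrix of remainders has norm $o_P(1)$, and so does $(s_{ij})-XX^\top/p$. It remains to show that $\|B\|=o_P(1)$, where $B_{ij}=(t_{ij}^2-1/p)\one\{i\ne j\}$.

On the unit sphere, the kernel $\ip uv^2-1/p$ has one nonzero eigenvalue, $2/(p(p+2))$, with multiplicity less than $p^2$. So each closed walk on four distinct indices contributes $O(p^{-6})$ to $\E\tr B^4$. There are at most $2m^3$ other closed walks with a nonzero contribution, and each gives at most $\E B_{12}^4=O(p^{-4})$. Hence $\E\tr B^4=O(1/p)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:pop}}]
First let $Q\succ0$. Write $\xi_s=\ip{u_s}g$ with $g\sim\mathcal N(0,I_k)$, and put $l_{st}=\|u_s-u_t\|$. The maximiser of $\xi_s-b_s$ divides $\R^k$ into $k$ cells. Let $\gamma_{st}$ be the Gaussian area of the interface between cells $s$ and $t$. It is positive because the $u_s$ are linearly independent.

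The function $J(Q,b)=\E\max_s(\xi_s-b_s)$ is smooth, and it is coercive in $b\in\one^\perp$. Its Hessian in $b$ is the graph Laplacian $\mathcal L$ with weights $\gamma_{st}/l_{st}$, which is positive definite on $\one^\perp$. So the minimiser $b$ is unique and smooth in $Q$, and its cells have measure $1/k$.

The heat equation gives $\nabla_QJ=\mathcal L/2$. Hence $\nabla\mathcal C=\mathcal L/2$, evaluated at the minimiser. Since $\mathcal C$ is homogeneous of degree $1/2$,
\[
\mathcal C(Q)=\ip{\mathcal L}Q=\sum_{s<t}\gamma_{st}l_{st}.
\]
At $Q=I$, symmetry gives $b=0$, $\mathcal C(I)=A_0:=A\sqrt{d/k}$ and $\mathcal L=\frac{A_0}d(I-\one\one^\top/k)$. The total area there is $A_0/\sqrt2$. By Proposition~\ref{prop:mb}, $\sum_{s<t}\gamma_{st}\ge A_0/\sqrt2$ for every $Q\succ0$.

Now let $Q\succeq0$ and $\tau>0$. By the Cauchy--Schwarz inequality at $Q+\tau I$,
\[
\frac{\partial}{\partial\tau}\,\mathcal C(Q+\tau I)^2
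=2\sum_{s<t}\gamma_{st}l_{st}\sum_{s<t}\frac{\gamma_{st}}{l_{st}}
\ge2\Big(\sum_{s<t}\gamma_{st}\Big)^2\ge A_0^2 .
\]
As $\mathcal C$ is continuous,
\[
\mathcal C(Q)^2\le\lim_{\tau\to\infty}\tau\big(\mathcal C(I+Q/\tau)^2-A_0^2\big)
=\frac{A_0^2}d\ip{I-\one\one^\top/k}Q\le\frac{A^2}k\tr Q.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:null}}]
For fixed $\sigma$, $mH_W(\sigma)^2$ is $\chi^2_{pd}$. It exceeds $pd(1+x)$ with probability at most $\exp(-\frac{pd}2(x-\log(1+x)))$. A union bound over at most $k^m$ partitions gives $\max H_W^2\le d(1+x_*)/\alpha+o_P(1)$. It remains to show that $\max H_W\le A+\sqrt{d/\alpha}+o_P(1)$.

\emph{Reduction.} We have $\sqrt m\,H_W(\sigma)=\max_U\mathcal A(\sigma,U)$, where $\mathcal A(\sigma,U)=\ip W{Y_\sigma U^\top}$ and $U\in\R^{p\times d}$ has $\|U\|_F=1$. Write $U=VB$, with $V^\top V=I_d$, $B\succeq0$ and $\|B\|_F=1$. The process $\mathcal A$ is $\sqrt d\,\|W\|$-Lipschitz in $U$, and $\E\|W\|=O(\sqrt m)$. By Gaussian concentration and a finite net of matrices $B$, it suffices to bound $\E\max\mathcal A$ for fixed $B$. We may also restrict $U$ to a net $\mathcal U$ of $\{U:U^\top U=B^2\}$ of arbitrarily small fixed radius, with $\log|\mathcal U|=O(m)$.

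\emph{The comparison process.} Let $G_1,G_2$ be independent standard Gaussian matrices, and put
\[
\mathcal B(\sigma,U)=\ip{G_1}{Y_\sigma B}+\ip{G_2}U .
\]
The Gaussian vector $(\sqrt d\,\ip{Be_s}g)_{s\in[k]}$ has a covariance $Q$ with trace $k$. Subtracting offsets $b_{\sigma(i)}$ with $\sum_sb_s=0$ does not change a sum over a balanced partition. So Lemma~\ref{lem:pop} gives
\begin{equation}\label{eq:B}
\E\max\mathcal B\le\sqrt m\,\mathcal C(Q)+\sqrt{pd}\le\sqrt m\,A+\sqrt{pd}.
\end{equation}
For two configurations $(\sigma,U)$ and $(\sigma',U')$, put $R_1=Y_\sigma^\top Y_{\sigma'}$ and $R_2=U^\top U'$. A direct computation gives
\begin{equation}\label{eq:inc}
\tfrac12\E(\mathcal B-\mathcal B')^2-\tfrac12\E(\mathcal A-\mathcal A')^2
=\ip{I-R_1}{B^2-R_2}\ge-\|R_1-R_1^\top\|_F .
\end{equation}
The inequality holds because $I-R_1$ and $B^2-R_2$ have positive semi-definite symmetric parts, and $\|R_2\|_F\le1$.

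\emph{Making $R_1$ symmetric.} For $j<l$, let $z_\sigma\in\mathbb C^m$ be the unit vector whose real and imaginary parts are columns $j$ and $l$ of $Y_\sigma/\sqrt2$. Then $\omega=z_\sigma^*z_{\sigma'}$ has imaginary part $\frac12(R_1-R_1^\top)_{jl}$.

Fix $\eta\in(0,1)$ and put $n_0=\lceil\pi/\eta\rceil$. If $|\mathrm{Im}\,\omega|\ge\eta$, then $|\omega|\ge\eta$ and $|\arg\omega|\ge\eta$. So $\mathrm{Re}\,\omega^n\le-\eta^{n_0}/2$ for some $n\le n_0$. The number $\mathrm{Re}\,\omega^n$ is the real inner product of the unit vectors $z_\sigma^{\otimes n}$ and $z_{\sigma'}^{\otimes n}$.

For each triple $(j,l,n)$, take an independent function from Proposition~\ref{prop:pos} with $\epsilon=\eta^{n_0}/(2n_0)$, and evaluate it at $z_\sigma^{\otimes n}$. Let $\zeta(\sigma)$ be the sum of these terms. Take any measure on configurations that is independent of $\zeta$, tilt it by $e^{\zeta}$, and draw two independent samples. Applying the proposition to each term conditionally on the others gives $\Pr(|\mathrm{Im}\,\omega|\ge\eta)\le\eta$. Hence $\E\|R_1-R_1^\top\|_F\le4d^2\eta$. The variance of $\zeta$ is bounded independently of $m$, so $\E\max_\sigma|\zeta(\sigma)|=O(\sqrt m)$.

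\emph{Interpolation.} For $\tau>0$, define
\[
\Psi(t)=\frac1{\tau m}\E\log\sum_{\sigma,\,U\in\mathcal U}\exp\Big(\tau\sqrt m\,\big(\sqrt t\,\mathcal A+\sqrt{1-t}\,\mathcal B\big)+\zeta(\sigma)\Big).
\]
Gaussian integration by parts and \eqref{eq:inc} give $\Psi'(t)\le2\tau d^2\eta$. Therefore
\[
\frac{\E\max\mathcal A}{\sqrt m}\le\frac{\E\max\mathcal B}{\sqrt m}+\frac{\log(k^m|\mathcal U|)}{\tau m}+2\tau d^2\eta+o(1).
\]
Let $p\to\infty$, then $\eta\to0$, then $\tau\to\infty$, and use \eqref{eq:B}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:plant}}]
Let $y_i$ be the rows of $XO$. Assign $i$ to the maximiser of $\ip{e_s}{y_i}$. By symmetry, each label is used $m/k+o_P(m)$ times. Changing $o_P(m)$ labels gives a partition $\sigma$ that depends only on $XO$. By the Cauchy--Schwarz inequality and the law of large numbers,
\[
H_{XO}(\sigma)\ge\frac{\tr((XO)^\top Y_\sigma)}{\sqrt{dm}}=\frac1m\sum_i\ip{e_{\sigma(i)}}{y_i}=M(\rho)+o_P(1).
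\]
The other $p-d$ coordinates of $X$ are standard Gaussian and independent of $\sigma$. They contribute $\chi^2_{d(p-d)}/m=d/\alpha+o_P(1)$ to $H_X(\sigma)^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:M}}]
Taking $s=1$ in the definition gives $M(\rho)\ge\sqrt\rho$. Let $z_1,\dots,z_k$ be independent standard normals and let $\lambda=\sqrt{\rho k/d}$. Then $M(\rho)=\sqrt{k/d}\,F(\lambda)$, where
\[
F(\lambda)=\E\max(z_1+\lambda,z_2,\dots,z_k)-\lambda/k .
\]
If $s^*$ is the maximising index, then $F'(\lambda)=\Pr(s^*=1)-1/k$. This is positive for $\lambda>0$. Moreover,
\[
\Pr(s^*=1)\ge\bar\Phi(L-\lambda)\Phi(L)^{d}\ge\tfrac12\bar\Phi(L-\lambda).
\]
Integrating $F'$ over $[\lambda-1,\lambda]$ gives the last claim of the lemma.

For the remaining claim, put $T=F-\lambda F'=\E z_{s^*}$. Gaussian integration by parts gives $F''=d\delta_1$ and $T=2d\delta_1+d(d-1)\delta_2$, where
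\[
\delta_1=\int\varphi(x-\lambda)\varphi(x)\Phi(x)^{k-2}\,dx,\qquad
\delta_2=\int\varphi(x)^2\Phi(x-\lambda)\Phi(x)^{k-3}\,dx .
\]
The term with $\delta_2$ is absent if $k=2$. Since $\varphi/\Phi$ is decreasing, $\delta_2\le\delta_1$, and so $T\le kF''$. Hence $T'=-\lambda F''\le-\lambda T/k$, which gives
\[
T(\lambda)\le F(0)e^{-\lambda^2/(2k)}\le F(0)(1+\lambda^2/k)^{-1/2}.
\]
The right side equals $F_0-\lambda F_0'$ for $F_0(\lambda)=F(0)\sqrt{1+\lambda^2/k}$. So $(F-F_0)/\lambda$ is nondecreasing. It tends to $0$ as $\lambda\to0$, and thus $F\ge F_0$. Since $\lambda^2/k=\rho/d$, this says $M(\rho)^2\ge A^2(1+\rho/d)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:ov}}]
\emph{Passing to a limit.} Put $y_{it}=g_{it}+\lambda\one\{\sigma_*(i)=t\}$, $\psi(u)=e^{\lambda u-\lambda^2/2}$ and $\Lambda(y)=\frac1k\sum_t\psi(y_t)$.

Suppose first that the labels are independent and uniform. Given the data and the means, they remain independent. Their posterior probabilities are $\psi(y_{it})/(k\Lambda(y_i))$, up to an error that is $o_P(1)$ on average over $i$. By Hoeffding's inequality, $\beta_{st}$ is within $km^{-1/4}$ of its conditional mean, except with probability $2e^{-2\sqrt m}$. This survives conditioning on balance, an event of probability at least $(m+1)^{-k}$. Hence
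\[
\beta_{st}=\frac1m\sum_{i\in\sigma^{-1}(s)}\frac{\psi(y_{it})}{\Lambda(y_i)}+o_P(1).
\]

Every sequence of values of $p$ has a subsequence along which this error tends to zero, and the empirical law of $(\sigma_*(i),g_i)$ converges, almost surely. Fix such an outcome. By tightness, it suffices to prove the bounds for any weak limit point of the empirical law of $(\sigma(i),\sigma_*(i),g_i)$.

Let $(\mathsf s,\mathsf t,g)$ have such a limit law. Then $\mathsf s$ and $\mathsf t$ are uniform, and $g\sim\mathcal N(0,I_k)$ is independent of $\mathsf t$. The vector with coordinates $y_t=g_t+\lambda\one\{\mathsf t=t\}$ has density $\Lambda$ with respect to $\mathcal N(0,I_k)$. With $\chi_s(y)=\Pr(\mathsf s=s\mid y)$, the display above becomes
\[
\beta_{st}=\E[\chi_s(g)\psi(g_t)].
\]

\emph{Splitting $\psi$.} We also allow $\eta=0$. Put $x_\pm=(1\pm\eta)L$ and $B_\pm=\psi(x_\pm)=k^{1\pm2\eta\sqrt r+o(1)}\varepsilon_k$. Let $\psi_1,\psi_2,\psi_3$ be $\psi$ times the indicators of $(-\infty,x_-]$, $(x_-,x_+]$ and $(x_+,\infty)$. Split $\beta=\beta^1+\beta^2+\beta^3$ accordingly.

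We have $0\le\psi_1\le B_-$ and $\E\psi_1(g_1)=\Phi(x_--\lambda)\ge1/2$. So Chernoff's bound gives $\Pr(\Lambda(g)<1/4)\le e^{-k/(16B_-)}\le k^{-3}$. For every set $E$, it follows that
\begin{equation}\label{eq:dens}
\E[\chi_s(g)\one\{g\in E\}]\le4\Pr(\mathsf s=s,\ y\in E)+k^{-3}.
\end{equation}
In particular, $\nu_s=\E\chi_s(g)\le5/k$. The rows of $\beta$ sum to one, so $\sqrt d\,\ov$ is the Frobenius distance from $\beta$ to the matrices with constant rows. We bound the three pieces in turn.

The density $\chi_s/\nu_s$ has relative entropy at most $\log(1/\nu_s)$ with respect to $\mathcal N(0,I_k)$. This bounds the sum of the relative entropies of its marginals. By Pinsker's inequality,
\[
\sum_t\big(\beta^1_{st}-\nu_s\E\psi_1(g_1)\big)^2\le\tfrac12B_-^2\nu_s^2\log(1/\nu_s).
\]
So $\beta^1$ contributes at most $k^{-2\eta\sqrt r+o(1)}\varepsilon_k$ to the overlap.

The matrix $\beta^3$ is nonnegative, with column sums $\bar\Phi(x_+-\lambda)$. So it contributes at most $k^{-2\eta(1-\sqrt r)+o(1)}\varepsilon_k$. For $\eta=0$ we have $\beta^2=0$, which proves the first bound.

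Finally, \eqref{eq:dens} gives $0\le\beta^2_{st}\le\frac{B_+}k(4q_{st}+4\beta_{st}+k^{-2})$. By the first bound, $\|\beta\|_F/\sqrt k\le k^{-1/2}+k^{o(1)}\varepsilon_k$. This proves the second bound.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:cost}}]
Write $D=D(\sigma)$. Use an orthonormal basis that starts with $o_1,\dots,o_k$, so that $W=(g,W')$ with $g=(g_{it})$.

\emph{Step 1: extra columns do not change the optimum.} Fix $j$. Let $W^+$ be any $m\times(p+j)$ standard Gaussian matrix, coupled with $W$ in any way. The function $H^2$ is a sum of nonnegative contributions of the columns. Deleting $j$ random columns therefore shows that
\[
\E\max H_W^2\le\E\max H_{W^+}^2\le(1+j/p)\,\E\max H_W^2 .
\]
Both maxima concentrate, because $\max H$ is $m^{-1/2}$-Lipschitz. Hence
\begin{equation}\label{eq:budget}
H_{W^+}(\sigma)^2-H_W(\sigma)^2\le D+o_P(1).
\end{equation}
We will apply this to two matrices $W^+$.

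\emph{Step 2: splitting the special coordinates.} Let $g'$ be an $m\times k$ standard Gaussian matrix independent of everything. Put $\tau=1/L$ and
\[
g^0=\sqrt{1-\tau^2}\,g+\tau g',\qquad g^1=\tau g-\sqrt{1-\tau^2}\,g',\qquad W^1=(g^1,W').
\]
Then $(g^0,W^1)$ is standard Gaussian. The cluster means of $g'$ are $o_P(1)$, so $H_{(g^0,W^1)}(\sigma)=H_W(\sigma)+o_P(1)$.

Let $\gamma_{st}$ be the mean of $g^0_{it}$ over cluster $s$. Let $c_s\in\R^p$ be the centred mean of the rows of $W^1$ over cluster $s$. Then
\begin{equation}\label{eq:cs}
(c_s)_t=\frac{\tau}{\sqrt{1-\tau^2}}\,\gamma_{st}+o_P(1)\qquad(t\le k).
\end{equation}
By Gaussian concentration and a union bound, the mean of any $m/k$ rows of $(g^0,W^1)$ has norm at most $\sqrt{k/\alpha}+\sqrt{2\log(ek)}+o_P(1)$. So $\|c_s\|\le2L$ and $|\gamma_{st}|\le2L$ w.h.p.

Put $x=(1-\eta)L-1$. For a standard normal $z$, define
\[
h(u)=\E\big[(u-z)\one\{\max(u,z)>x\}\big]=
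\begin{cases}u,&u>x,\\ u\bar\Phi(x)-\varphi(x),&u\le x.\end{cases}
\]
Then $\E h(z)=0$. The Gaussian $L^1$ and $L^2$ norms of $h$ satisfy $\|h\|_1,\|h\|_2^2\le k^{-1+2\eta+o(1)}$. Let $h_{st}$ be the mean of $h(g^0_{it})$ over cluster $s$, and put
\[
\Gamma=\frac1k\sum_{s,t}\gamma_{st}h_{st}.
\]
If $g_{it}>(1-\eta)L$ and $g'_{it}>0$, then $g^0_{it}>x$. Also $h(u)\ge2\cdot\one\{u>x\}+u\bar\Phi(x)-\varphi(x)$. Hence
\begin{equation}\label{eq:qh}
q_{st}\le h_{st}+k^{-1+2\eta+o(1)} .
\end{equation}

\emph{Step 3: swapping tails.} Append another independent $m\times k$ standard Gaussian matrix $\tilde g$. Exchange $g^0_{it}$ and $\tilde g_{it}$ whenever their maximum exceeds $x$. This preserves the joint law. Up to $o_P(1)$, the cluster means of the two blocks become $\gamma_{st}-h_{st}$ and $h_{st}$, and their overall means vanish. So \eqref{eq:budget} gives
\begin{equation}\label{eq:swap}
\frac2k\sum_{s,t}h_{st}^2\le2\Gamma+D+o_P(1).
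\end{equation}

\emph{Step 4: rotating weighted sums.} This step is related to a single iteration of the message passing constructions in \cite{mz2}. Return to $(g^0,W^1)$. Let $F\in\R^{m\times k}$ be the Gram--Schmidt orthonormalisation of the columns of $(h(g^0_{it}))$. These columns are asymptotically orthogonal, so $F=(h(g^0_{it}))/(\sqrt m\,\|h\|_2)+o_P(1)$ in Frobenius norm.

Write $W^1=W^\perp+F\Xi^\top$ with $\Xi=(W^1)^\top F$. Given $g^0$, the matrix $\Xi$ is standard Gaussian and independent of $W^\perp$, and the law of $W^\perp$ is invariant under rotations of $\R^p$. Let $E$ consist of the first $k$ columns of $I_p$. For a fixed angle $\vartheta\in(0,1)$, put
\[
\Xi'=\cos\vartheta\;\Xi+\sin\vartheta\,\sqrt p\,E,\qquad W^2=W^\perp+F\Xi'^\top .
\]
Both $\Xi^\top\Xi/p$ and $\Xi'^\top\Xi'/p$ tend to $I_k$. So there is an orthogonal matrix $R=R(\Xi)$ with $\|R\Xi'-\Xi\|_F=o_P(\sqrt p)$. Thus $W^2R^\top$ is within $o_P(\sqrt m)$ of $W^\perp R^\top+F\Xi^\top$, which is standard Gaussian and independent of $g^0$. Since $H$ is invariant under rotations of the coordinates, \eqref{eq:budget} applies to $(g^0,W^2)$. By convexity,
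\[
D+o_P(1)\ge H_{W^2}(\sigma)^2-H_{W^1}(\sigma)^2\ge\frac2m\ip{P_\sigma W^1}{F(\Xi'-\Xi)^\top}.
\]

The rows of $P_\sigma W^1$ are $c_{\sigma(i)}$. So column $t$ of $(P_\sigma W^1)^\top F$ is $\sqrt m\,(\zeta_t+o_P(1))/\|h\|_2$, where $\zeta_t=\frac1k\sum_sh_{st}c_s$. We have $\|\zeta_t\|\le2L\|h\|_1+o_P(1)$. By \eqref{eq:cs}, $\sum_t(\zeta_t)_t=\tau\Gamma/\sqrt{1-\tau^2}+o_P(1)$. Using $1-\cos\vartheta\le\vartheta^2/2$, we obtain
\[
\frac{\tau\sin\vartheta}{\sqrt{1-\tau^2}}\,\Gamma\le\tfrac12D\sqrt\alpha\,\|h\|_2+\vartheta^2kL\|h\|_1+o_P(1).
\]

Take $\vartheta=k^{-\kappa/2}$. If $D\le k^{-\kappa}\sqrt{k/\alpha}$, this gives $\Gamma\le k^{-\kappa/2+2\eta+o(1)}$. By \eqref{eq:qh} and \eqref{eq:swap},
\[
q_\eta(\sigma)^2\le2\Gamma+D+k^{-1+4\eta+o(1)}\le k^{-\kappa/3}
\]
for large $k$, since $\eta\le\kappa/16$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:wit}}]
Let $n=\lceil\sqrt m\,\rceil$. Let $B$ be $m/n$ times the projection onto the top $n$ eigenvectors of $G_0$. These span a uniformly random subspace of $\one^\perp$. Concentration on the sphere and a union bound give $\max_{i,j}|B_{ij}-\one\{i=j\}|=o_P(1)$. Put
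\[
\Delta=\diag\big(\sqrt{1-\epsilon v(i)^2}\big),\qquad Z_0=\epsilon vv^\top+\Delta B\Delta,\qquad V=\|G_0\|I-G_0\succeq0 .
\]
We have $\ip VB=o_P(m)$, $\|\Delta-I\|\le\epsilon$ and $\tr B=m$. Therefore
\[
\|V^{1/2}\Delta B^{1/2}\|_F\le\big(\epsilon\sqrt{\ell_+}+o_P(1)\big)\sqrt m .
\]
Also $\tr(\Delta B\Delta)=m-\epsilon\|v\|^2+o_P(m)$ and $G\succeq G_0$. It follows that
\[
\val(Z_0)\ge\ell_++\epsilon s(v)-\ell_+\epsilon^2-o_P(1).
\]

It remains to make $Z_0$ feasible. The matrix $Z_1=\Pi Z_0\Pi$ has the same value. The entries of $Z_0\one=\Delta B\Delta\one$ are at most $(B_{ii}\|B\|m)^{1/2}=O_P(m^{3/4})$ in absolute value. So the entries of $Z_1-Z_0$ are uniformly $o_P(1)$. Thus $Z_1$ has diagonal entries $1+o_P(1)$ and off-diagonal entries at least $-\epsilon-o_P(1)$.

Fix $\eta\in(0,1)$ and put $Z=(1-\eta)Z_1+\Pi\diag(u)\Pi$. The diagonal of the second term is $(1-2/m)u+(\bar u/m)\one$, where $\bar u$ is the mean of $u$. So we can choose $u$ with $u_i=\eta+o_P(1)$ uniformly, such that $Z_{ii}=1$ for all $i$. The off-diagonal entries of the second term are $O_P(1/m)$. Hence $Z$ is feasible for \eqref{eq:sdp} w.h.p., and $\val(Z)\ge(1-\eta)\val(Z_0)$. Let $\eta\to0$.
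\end{proof}

\end{document}
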